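\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sym}[1]{[\mathsf{#1}]}
\newcommand{\flp}{f_{\text{LP}}}
\newcommand{\fsdp}{f_{\text{SDP}}}

\title{An elementary proof of the gap between linear and semidefinite
relaxations for certifying robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex relaxation can certify that a neural network withstands adversarial
perturbations, provided that the relaxation is tight enough. Raghunathan,
Steinhardt and Liang showed that on a ReLU network with random sign weights,
their semidefinite relaxation improves on the standard linear one by the square
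root of the dimension. Their proof uses nuclear norm inequalities to reach the
operator norm of the weight matrix, and then quotes a theorem from random matrix
theory. In this paper, we give a short proof that needs neither ingredient. We
sample a Gaussian vector whose covariance is the semidefinite solution, and take
a union bound over the sign patterns of the hidden units. The proof is
self-contained, holds in all dimensions with the original failure probability,
and gives the explicit constant $2\sqrt{\pi}$.
\end{abstract}

\section{Introduction}

Small, carefully chosen changes to an input can alter the prediction of a neural
network \citep{szegedy}. To rule out such changes, one must bound the output of
the network over a whole neighborhood of the input. A common method relaxes each
ReLU separately, which results in a linear program (LP) \citep{ehlers,wong}.
\citet{rsl} introduced a semidefinite program (SDP) that couples the hidden
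units. Their main theoretical result \citep[Proposition~1]{rsl} measures the
benefit. For a network with $d$ inputs, $m$ hidden units and random sign
weights, the LP value is at least $md/2$, whereas the SDP value is
$O(m\sqrt d+d\sqrt m)$ except with probability $e^{-(m+d)}$.

In this work, we give a simpler proof of that result. It has three features.

\hspace{10pt} 1. It is \emph{elementary}. The tools are the Cauchy--Schwarz and
Markov inequalities, a union bound, the inequality $\cosh t\le e^{t^2/2}$, and
three one-dimensional Gaussian integrals. We quote no concentration theorem and
construct no net of the sphere.

\hspace{10pt} 2. It \emph{avoids the operator norm}. The only property of the
weights that we use for the SDP bound is an estimate on $2^m$ explicit vectors.
This estimate is strictly weaker than the operator norm bound used in
\citep{rsl}.

\hspace{10pt} 3. It gives the \emph{full statement}, with the unspecified
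universal constant replaced by $2\sqrt\pi<3.55$. Separately, we check that the
rate $m\sqrt d+d\sqrt m$ cannot be improved.

\paragraph{Related work.}
Two lines of work are relevant. The first analyzes SDPs for neural networks.
The closest paper is \citep{rsl}, which contains the only earlier proof of the
gap that we know. The statement is theirs, and so is the one-line argument for
the LP, which we keep. \citet{zhang} studies when the same relaxation is exact.
\citet{wang} use Grothendieck's inequalities to obtain approximation ratios for
related SDPs that bound the Lipschitz constant of a two-layer network.

The second line supplies our techniques, all of which are classical. Gaussian
sampling from an SDP solution is familiar from \citet{gw}. Writing a standard
deviation as $\sqrt{\pi/2}$ times a Gaussian absolute moment is the usual proof
of the little Grothendieck inequality \citep{grothendieck,pisier}, and our
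Lemma~\ref{lem:signs} adapts that argument to the ReLU constraints. \citet{gv}
analyze SDPs on random graphs by combining Grothendieck's inequality with a
union bound over signs. \citet[Section~2]{rv} point out that the
$\ell_\infty\to\ell_2$ norm of a random matrix yields to such a union bound, and
is easier to control than the operator norm. Linearizing a square with an
auxiliary Gaussian is a textbook device \citep[Chapter~2]{wainwright}. Our
contribution is to combine these ideas into a direct proof of the gap. Every
step is proved below.

\section{Setup}

In this section, we recall the two relaxations of \citep{rsl}, specialized to
the instance for which the gap is stated.

\paragraph{Notation.}
We write $W_i\in\R^d$ for row $i$ of $W\in\R^{m\times d}$, $\|W\|_2$ for the
operator norm, and $\mathbf 1$ for the all-ones vector. Inequalities between
vectors hold coordinatewise, and $P\succeq0$ means that $P$ is symmetric
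positive semidefinite.

\paragraph{Network and attack model.}
The network maps $x\in\R^d$ to $c^\top z$, where $z=\max(Wx,0)\in\R^m$.
Throughout, the output vector is $c=\mathbf 1$, the clean input is $\bar x=0$,
and the $\ell_\infty$ radius of the attack is $\epsilon=1$. Both relaxations
therefore bound the largest value of $\mathbf 1^\top z$ over $x\in[-1,1]^d$.

\paragraph{Linear relaxation.}
The input to unit $i$ ranges over $[-\|W_i\|_1,\|W_i\|_1]$. Replacing the graph
of the ReLU on this interval by its convex hull gives
\begin{align}
\flp=\max_{x,z}~~&\mathbf 1^\top z \label{eqn:lp}\\
\text{s.t.}~~& z\ge0,\quad z\ge Wx,\quad
 z_i\le\tfrac12\big(W_i^\top x+\|W_i\|_1\big)\text{ for all }i
 &&\text{(ReLU)}\nonumber\\
&-\mathbf 1\le x\le\mathbf 1 &&\text{(Input)}.\nonumber
\end{align}

\paragraph{Semidefinite relaxation.}
The variable is a matrix of order $1+d+m$, whose blocks are named after the
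monomials that they replace:
\[
P=\begin{bmatrix}
P\sym{1}&P\sym{x^\top}&P\sym{z^\top}\\
P\sym{x}&P\sym{xx^\top}&P\sym{xz^\top}\\
P\sym{z}&P\sym{zx^\top}&P\sym{zz^\top}
\end{bmatrix}.
\]
The program is
\begin{align}
\fsdp=\max_P~~&\mathbf 1^\top P\sym{z}\label{eqn:sdp}\\
\text{s.t.}~~&P\sym{z}\ge0,\quad P\sym{z}\ge WP\sym{x}
 &&\text{(ReLU, linear)}\nonumber\\
&\diag(P\sym{zz^\top})=\diag(WP\sym{xz^\top})
 &&\text{(ReLU, quadratic)}\nonumber\\
&\diag(P\sym{xx^\top})\le\mathbf 1&&\text{(Input)}\nonumber\\
&P\sym{1}=1,\quad P\succeq0&&\text{(Matrix)}.\nonumber
\end{align}

\section{Analysis of the relaxations}

We first explain the idea and state the result, and then compare the argument
with the original one.

\subsection{Gaussian interpretation}

\paragraph{Key insight.}
The difficulty in bounding $\fsdp$ is that $P$ is chosen after $W$, from an
infinite set. We read $P$ as the covariance matrix of a centered Gaussian
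vector, with input block $X\in\R^d$. The quadratic ReLU constraint bounds the
contribution of unit $i$ by the standard deviation of $W_i^\top X$. For a
centered Gaussian, this is a fixed multiple of $\E|W_i^\top X|$, so the whole
objective is at most a constant times $\E\|WX\|_1$. An $\ell_1$ norm is a
maximum over \emph{finitely many} sign patterns. As a result, it is enough to
control
\begin{equation}\label{eqn:M}
M(W)=\max_{\sigma\in\{-1,+1\}^m}\|W^\top\sigma\|_2 ,
\end{equation}
which does not involve $P$.

For a fixed $\sigma$, the coordinates of $W^\top\sigma$ are the endpoints of $d$
independent random walks of length $m$. A union bound over $\sigma$ then shows
that $M(W)=O(\sqrt{m(m+d)})$, and the gap follows. In precise terms:

\begin{proposition}[{\citealp[Proposition~1]{rsl}}, with an explicit constant]
\label{prop:gap}
Let $m,d\ge1$, and let $W\in\{-1,+1\}^{m\times d}$ have independent uniform
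entries. With $c=\mathbf 1$, $\bar x=0$ and $\epsilon=1$,
\begin{align*}
\flp&\ge\tfrac12md &&\text{for every outcome of $W$, and}\\
\fsdp&\le2\sqrt\pi\,\big(m\sqrt d+d\sqrt m\big)
 &&\text{with probability at least }1-e^{-(m+d)}.
\end{align*}
\end{proposition}

The complete proof is in Section~\ref{sec:gap-proof}.

\paragraph{Remark.}
The text of \citep{rsl} describes the two values as $\Theta(md)$ and
$\Theta(m\sqrt d+d\sqrt m)$, and its proposition gives one direction of each.
The other directions need no randomness.

\begin{proposition}\label{prop:converse}
Every $W\in\{-1,+1\}^{m\times d}$ satisfies $\flp\le md$ and
$\fsdp\ge\frac12\max(m\sqrt d,\,d\sqrt m)$.
\end{proposition}

We verify this in Section~\ref{sec:converse-proof}; it plays no part in the
proof of Proposition~\ref{prop:gap}. Together, the two propositions show that
$\flp/\fsdp=\Theta(\sqrt{\min(m,d)})$ with probability at least $1-e^{-(m+d)}$.

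\subsection{Comparison with the spectral proof}

\paragraph{Review of the spectral proof.}
The argument in \citep{rsl} has two stages. The first shows that
$\fsdp\le\sqrt{md}\,\|W\|_2$. It uses a Schur complement, the duality between
the operator and nuclear norms, and a nuclear norm bound for an off-diagonal
block of a positive semidefinite matrix. The second stage quotes
\citep[Theorem~5.39]{vershynin} to bound $\|W\|_2$. That theorem is proved by
choosing a net of the sphere, bounding its size by volume, comparing the sphere
with the net, applying a Bernstein inequality at each point of the net, and
taking a union bound.

The first stage can be shortened by factoring $P$, but the second remains as
long as one passes through $\|W\|_2$, which is a maximum over a sphere. In our
proof the maximum \eqref{eqn:M} is finite from the start, so the three steps
that concern the net disappear. One displayed computation takes the place of the
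Bernstein inequality, and the matrix inequalities give way to Cauchy--Schwarz.

\paragraph{Example separating the two bounds.}
Our replacement for the first stage is $\fsdp\le\sqrt{\pi d/2}\,M(W)$. Since
$M(W)\le\sqrt m\,\|W\|_2$, it never exceeds the spectral bound by more than a
factor of $\sqrt{\pi/2}$. It can also be far smaller. Let $m=d=n$, and take a
sign matrix with $M(W)\le4n$, which exists by \eqref{eqn:union} below. Overwrite
a $k\times k$ block with ones, where $k=\lfloor n^{2/3}\rfloor$, and call the
result $W'$. Each vector $W^\top\sigma$ changes in at most $k$ coordinates, by
at most $2k$ in each. Hence $M(W')\le4n+2k^{3/2}\le6n$, while $\|W'\|_2\ge k$.
For $W'$, our bound is $O(n^{3/2})$ and the spectral bound is $\Omega(n^{5/3})$.
In particular, our estimate on $M$ does not contain the operator norm estimate.

\section{Discussion}

The upper bound on $\fsdp$ uses little about the instance. The input constraints
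enter only through their sum, so the bound also holds for the $\ell_2$ ball of
radius $\sqrt d$. The weights enter only through independence and the inequality
$\E e^{tW_{ij}}\le e^{t^2/2}$ for real $t$, so standard Gaussian weights obey
the same bound with the same constant. We have not tried to optimize this
constant. Like the original result, ours concerns a single hidden layer with
random weights, and makes no claim about trained or deeper networks.

\appendix

\section{Proof of Proposition~\ref{prop:gap}}
\label{sec:gap-proof}

We treat the two programs in turn.

\paragraph{Part 1: The LP value.}
Every row has $\|W_i\|_1=d$, so the point $x=0$, $z=\frac d2\mathbf 1$ is
feasible for \eqref{eqn:lp}. Its value is $\frac12md$.

\paragraph{Part 2: The SDP value.}
The following deterministic bound is proved in Section~\ref{sec:lemma-proof}.

\begin{lemma}\label{lem:signs}
Every $W\in\R^{m\times d}$ satisfies $\fsdp\le\sqrt{\pi d/2}\;M(W)$, where
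$M(W)$ is defined in \eqref{eqn:M}.
\end{lemma}

To bound $M(W)$, fix $\sigma\in\{-1,+1\}^m$ and let $g\sim N(0,I_d)$ be
independent of $W$. Then
\[
\E_W\,e^{\|W^\top\sigma\|_2^2/(4m)}
\stackrel{(i)}{=}\E_g\E_W\,e^{\sigma^\top Wg/\sqrt{2m}}
\stackrel{(ii)}{=}\E_g\prod_{j=1}^d\cosh^m\!\Big(\frac{g_j}{\sqrt{2m}}\Big)
\stackrel{(iii)}{\le}\E_g\,e^{\|g\|_2^2/4}=2^{d/2}.
\]
Step (i) is the identity $\E_g e^{v^\top g}=e^{\|v\|_2^2/2}$, step (ii) holds
because the $\sigma_iW_{ij}$ are independent uniform signs, and step (iii) is
$\cosh t\le e^{t^2/2}$. By Markov's inequality and a union bound over $\sigma$,
\begin{equation}\label{eqn:union}
\Pr\big[M(W)^2>8m(m+d)\big]\le2^m\cdot2^{d/2}\,e^{-2(m+d)}\le e^{-(m+d)}.
\end{equation}
Outside this event, Lemma~\ref{lem:signs} gives
$\fsdp\le\sqrt{4\pi\,md(m+d)}\le2\sqrt\pi\,(m\sqrt d+d\sqrt m)$. \qed

\subsection{Proof of Lemma~\ref{lem:signs}}
\label{sec:lemma-proof}

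Fix $W$ and a feasible $P$. Since $P\succeq0$, there is a centered, possibly
degenerate, Gaussian vector $(A,X,Z)\in\R\times\R^d\times\R^m$ with covariance
matrix $P$. Put $Y=WX$. The constraints of \eqref{eqn:sdp} give
\[
\E A^2=1,\qquad \E\|X\|_2^2\le d,\qquad \E Z_i^2=\E[Y_iZ_i].
\]
The last equation implies $\E Y_i^2-\E Z_i^2=\E(Y_i-Z_i)^2\ge0$. By
Cauchy--Schwarz,
\[
P\sym{z}_i=\E[AZ_i]\le\sqrt{\E Z_i^2}\le\sqrt{\E Y_i^2}=\sqrt{\pi/2}\;\E|Y_i|,
\]
where the final equality holds because $Y_i$ is a centered Gaussian. Summing
over $i$ and applying Cauchy--Schwarz twice more,
\[
\mathbf 1^\top P\sym{z}
\le\sqrt{\pi/2}\;\E\max_{\sigma\in\{-1,+1\}^m}\sigma^\top WX
\le\sqrt{\pi/2}\;M(W)\,\E\|X\|_2
\le\sqrt{\pi d/2}\;M(W).
\]
Maximizing over $P$ proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:converse}}
\label{sec:converse-proof}

The constraints of \eqref{eqn:lp} force $z_i\le\|W_i\|_1=d$, so $\flp\le md$.

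For the SDP, take any unit vectors $\vec x_1,\dots,\vec x_d$ in a Euclidean
space, and adjoin a unit vector $\vec e$ orthogonal to that space. Set
\[
\vec y_i=\sum_{j=1}^dW_{ij}\vec x_j,\qquad
\vec z_i=\tfrac12\big(\vec y_i+\|\vec y_i\|_2\,\vec e\,\big).
\]
Then $\|\vec z_i\|_2^2=\frac12\|\vec y_i\|_2^2=\vec y_i\cdot\vec z_i$ and
$\vec e\cdot\vec z_i=\frac12\|\vec y_i\|_2\ge0=\vec e\cdot\vec y_i$. Hence the
Gram matrix of $\vec e,\vec x_1,\dots,\vec x_d,\vec z_1,\dots,\vec z_m$ is
feasible for \eqref{eqn:sdp}, with value $\frac12\sum_i\|\vec y_i\|_2$.

If the $\vec x_j$ are orthonormal, this value is $\frac12m\sqrt d$. If instead
$\vec x_j$ is column $j$ of $W$ divided by $\sqrt m$, then coordinate $i$ of
$\vec y_i$ equals $d/\sqrt m$, and the value is at least $\frac12d\sqrt m$. \qed

\end{document}
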